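# On the phase transition of mixed $l_2/l_q$ $(0<q<1)$ norm minimization for short and long blocks: exact Gaussian thresholds and their monotonicity in $q$

Claude

*Autonomous unpublished manuscript*

## Abstract

A block-sparse signal can be recovered from few linear measurements by minimizing a mixed $l_2/l_q$ norm, and simulations suggest that recovery improves as $q$ decreases. In this article, we determine how many Gaussian measurements the global minimizer needs when the blocks are either short or long. Suppose that $k$ of $m$ blocks are active. If $k\to\infty$ and the block lengths are $o(\log(m/k))$, which includes ordinary sparse vectors with $k=o(m)$, the threshold of a signal $x$ is $2K_q(x)\log(m/k)+o(k\log(m/k))$ for an explicit quantity $K_q(x)$. The largest value of $K_q(x)$ is $r^{1+r}(1-r)^{1-r}k$, where $r=q/(2-q)$. In the same regime we find the exact constant for uniform recovery. If the blocks have a common length $d$ with $d/\log(em/k)\to\infty$, the threshold of $x$ is given by a projection problem in $\mathbb R^m$. We prove that in both regimes the threshold formula is monotone in $q$ for every signal, and strictly so for short blocks. For dense signals with blocks of length one, monotonicity can fail.

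**Keywords:** Block-sparse recovery, Compressed sensing, $l_2/l_q$ minimization, Phase transition, Gaussian measurements

## 1 Introduction

Classical sampling ties the number of samples to the ambient dimension of a signal. Compressed sensing (CS) [1,2] ties it to the number of non-zero coefficients, at the price of a non-linear reconstruction. A basic question about any reconstruction method is the location of its phase transition, that is, the number of random measurements at which failure turns into success.

For convex methods this question is well understood. Donoho and Tanner [3] showed that $l_1$ minimization recovers a given $k$-sparse vector of length $m\gg k$ from about $2k\log(m/k)$ Gaussian measurements, and all such vectors from about $2ek\log(m/k)$. When the non-zero coefficients occur in blocks, one uses the mixed $l_2/l_1$ norm. Eldar and Mishali [4] analyzed it through a block restricted isometry property (block-RIP). Stojnic et al. [5] studied it for long blocks, and Stojnic [6,7] found its threshold for a given signal at every block length. Amelunxen et al. [8] located the transition for general convex regularizers.

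Less is known about the non-convex $l_q$ method. Chartrand and Staneva [9] proved that $O(k+qk\log(m/k))$ measurements suffice for uniform recovery, and Foucart et al. [10] gave a lower bound of the same order. Wang, Xu and Tang [11] obtained sharp thresholds when the ratio of measurements to unknowns tends to one, and bounds otherwise. Stojnic [12] derived further one-sided bounds. Zheng et al. [13] studied the problem by message passing and the non-rigorous replica method. Gribonval and Nielsen [14] proved that *uniform* recovery for one exponent implies it for all smaller exponents. Their argument does not apply to a given signal, which is what simulations test.

Wang, Wang and Xu [15] established block-RIP conditions for the mixed $l_2/l_q$ method; see also Zhou and Yu [16]. Their conclusion raises two problems. The first is to extend Stojnic's threshold analysis to $q<1$. The second is to explain why recovery appeared to improve steadily as $q$ decreased.

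This article solves both problems, for the global minimizer, when the block length is much smaller or much larger than $\log(m/k)$. The main work concerns short blocks. There we obtain the analogues of the constants $2$ and $2e$ for every $q<1$. To our knowledge, they have not appeared in the literature even for blocks of length one. The Gaussian width method, which is exact for a given signal when $q=1$, gives the wrong constant in this regime. We replace it by an inequality that follows the partial sums of a null vector block by block.

Sections 2 and 3 describe the setting. Sections 4 and 5 establish the thresholds for short and long blocks. Section 6 proves their monotonicity in $q$. Section 7 lists numerical values, and Section 8 concludes.

## 2 Block-sparsity

A vector $x\in\mathbb R^N$ is divided into blocks $x[1],\dots,x[m]$ of lengths at most $d$. It is *block $k$-sparse* if at most $k$ blocks are non-zero. We write $\|\cdot\|$ for the Euclidean norm and $a_i=\|x[i]\|$. For a set $T$ of blocks, $x_T$ equals $x$ on $T$ and zero elsewhere.

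The matrix $\Phi\in\mathbb R^{M\times N}$ has independent $N(0,1/M)$ entries, and $\Phi[i]$ is its $i$th column block. We put $L=\log(m/k)$ and consider sequences of problems of two kinds.

**Definition 1.** The blocks are *short* if $k\to\infty$ and $d/L\to0$; their lengths may then be uneven. The blocks are *long* if all have length $d$ and $d/\log(em/k)\to\infty$.

The exponent $q$ is fixed along the sequence. "With high probability" (w.h.p.) means with probability tending to one.

## 3 Non-convex recovery method

Let $F(z)=\|z\|_{2,q}^q=\sum_i\|z[i]\|^q$. Given $y$ with $\|y-\Phi x\|\le\epsilon$, the method returns a global minimizer $x^*$ of

$$\min_z F(z)\quad\text{s.t.}\quad\|y-\Phi z\|\le\epsilon. \tag{1}$$

We say that $x$ is *robustly recovered* if $\|x^*-x\|\le C\epsilon$ for all $\epsilon\ge0$, all such $y$ and all minimizers. The constant $C$ will depend only on $q$ and on the margin $\eta$ in the theorems. Taking $\epsilon=0$ gives exact recovery.

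Since $\|\Phi(x^*-x)\|\le2\epsilon$, robust recovery follows from

$$\|\Phi h\|\ge c\|h\|\quad\text{whenever }F(x+h)\le F(x). \tag{2}$$

If $x$ is supported in a set $T$ of $k$ blocks, every such $h$ satisfies

$$F(h_{T^c})\le F(x)-F(x+h_T)\le F(h_T)\le k^{1-q/2}\|h_T\|^q. \tag{3}$$

For $0<q\le1$, with $0^0=1$, put

$$r=\frac q{2-q},\qquad c_q=r^{1+r}(1-r)^{1-r},\qquad \kappa_q=c_q^{1-q/2}=r(1-r)^{1-q}.$$

Maximizing $t^{1-q}(2-t)$ over $t\geq 0$ gives

$$\tfrac q2(2ab-b^2)\le\kappa_q\,a^{2-q}b^q\qquad(a,b\ge0), \tag{4}$$

with equality at $b=(1-r)a$.

**Definition 2.** The *effective sparsity* of $x\ne0$ is

$$K_q(x)=c_q\left(\sup_{v\ne0}\frac{F(x)-F(x-v)}{\|v\|^q}\right)^{2/(2-q)}. \tag{5}$$

The supremum may be restricted to vectors $v$ supported on the active blocks of $x$. By (3), $K_q(x)\le c_qk$ for block $k$-sparse $x$. Taking $v=x$ gives equality when $x$ has $k$ active blocks of equal norm. For $q=1$, $K_1(x)$ is the number of active blocks.

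Finally, let $I(\xi)=\xi-1-\log\xi$, and for $t\ge0$ let $\xi(t)\in(0,1]$ solve $I(\xi)=t$. The function $s\mapsto s\,\xi(1/s)^r$ increases from $0$ to $\infty$. We define $s_q$ by

$$s_q\,\xi(1/s_q)^r=c_q. \tag{6}$$

## 4 Sharp recovery conditions for short blocks

Throughout this section the blocks are short, $0<q<1$, and $K=M/(2L)$. We begin with a single signal.

**Theorem 1. (Individual recovery).** *Fix $\eta>0$, and let $x\ne0$ be any deterministic block $k$-sparse signal.*

*(i) If $M\ge2(K_q(x)+\eta k)L$, then w.h.p. $x$ is robustly recovered by (1).*

*(ii) If $M\le2(K_q(x)-\eta k)L$, then w.h.p. $x$ is not a minimizer of (1) with $\epsilon=0$.*

**Remark 1.** The hardest signals thus need $2c_qkL$ measurements to leading order. Gordon's width bound [17] cannot give this constant. Let $x$ have $k$ blocks of norm one, and consider competitors with $kb^{-q}$ other blocks of norm $b$. They show that the set of normalized $h$ in (2) has squared Gaussian width at least
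$$(2-o(1))kL\max_b\frac{b^{2-2q}}{1+b^{2-q}}=(2-o(1))\frac{c_q}{r}kL .$$
This exceeds the true threshold by the factor $(2-q)/q$.

The proof rests on three lemmas. The first bounds the cost of shortening a vector by steps that are, on average, nearly orthogonal to it.

**Lemma 1.** *Let $K>0$ and $\Delta\ge0$. Let $S_0,p_1,\dots,p_J$ be non-zero vectors, let $S_j=S_{j-1}+p_j$, and suppose $\|p_j\|\le b_j$ with $b_1\ge\dots\ge b_J$. Put $\ell_j=-\log\sin^2\angle(S_{j-1},p_j)$. If $\ell_1+\dots+\ell_j\le\Delta+j/K$ for all $j\le J$, then*

$$e^{-q\Delta/2}\|S_0\|^q\le\|S_J\|^q+\Big(1+\frac1K\Big)^{q/2}\Big(\frac{c_q}K\Big)^{1-q/2}\sum_jb_j^q. \tag{7}$$

*Proof.* The $\ell_j$ are finite, so no $S_j$ vanishes. Define
$$\Delta_j=\max_{0\le i\le j}(\ell_1+\dots+\ell_i-i/K),\qquad \ell_j'=\ell_j-(\Delta_j-\Delta_{j-1}).$$
Then $0=\Delta_0\le\Delta_j\le\Delta$, $0\le\ell_j'\le\ell_j$, and

$$\ell_1'+\dots+\ell_j'\le j/K. \tag{8}$$

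Fix $j$. Put $\beta=\|p_j\|/\|S_{j-1}\|$, $w=(1-e^{-\ell_j})^{1/2}$ and $u=(1-e^{-\ell_j'})^{1/2}\le w$. The cosine rule gives $\|S_j\|^2/\|S_{j-1}\|^2\ge1-w^2+(w-\beta)^2$. Therefore
$$e^{\ell_j-\ell_j'}\frac{\|S_j\|^2}{\|S_{j-1}\|^2}\ge1-u^2+(u-\beta)_+^2=1-A,$$
where $A=2u\beta'-\beta'^2\in[0,u^2]$ and $\beta'=\min(\beta,u)$.

Let $\psi(t)=t^{1-q/2}(1+t)^{q/2}$. We use, in order, the convexity of $-\log(1-A)$, inequality (4), and $u^{-2}\le1+1/\ell_j'$:
$$1-(1-A)^{q/2}\le-\frac q2\log(1-A)\le\frac q2A\,\frac{\ell_j'}{u^2}\le\kappa_q\beta^q\ell_j'u^{-q}\le\kappa_q\beta^q\psi(\ell_j').$$
If $u=0$, both ends are zero. Hence $U_j=e^{q(\Delta_j-\Delta)/2}\|S_j\|^q$, which is at most $\|S_j\|^q$, satisfies
$$U_{j-1}-U_j\le\kappa_qb_j^q\psi(\ell_j').$$

The function $\psi$ is concave and increasing, so
$$\sum_jb_j^q\psi(\ell_j')\le\psi(1/K)\sum_jb_j^q+\psi'(1/K)\sum_jb_j^q(\ell_j'-1/K).$$
The last sum is non-positive by (8) and summation by parts. Adding the bounds on $U_{j-1}-U_j$ proves (7). ∎

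We next verify the hypothesis of Lemma 1 by a union bound over every initial segment of a vector. This device is familiar from generalized random energy models [18].

**Lemma 2.** *Fix $\eta,\delta>0$ and let $K\ge\eta k$. Let $\mathcal T$ consist either of one fixed set of $k$ blocks or of all such sets. Put $\xi_*=1$ in the first case and $\xi_*=\xi(k/K)$ in the second. Then w.h.p., for all $T\in\mathcal T$ and all unit vectors $h$ with $F(h_{T^c})\le F(h_T)$,*

$$\xi_*^{q/2}\|h_T\|^q\le\|\Phi h\|^q+(c_q/K)^{1-q/2}F(h_{T^c})+\delta. \tag{9}$$

*Proof.* Fix a large integer $\Lambda$ and then a small $\tau>0$. Note that $kd=o(M)$, $\log m=o(M)$, and $\binom mj\le e^{jL+k}$ for all $j$.

A matrix of $n$ columns of $\Phi$ has norm at most $1+\sqrt{n/M}+t$ with probability at least $1-e^{-Mt^2/2}$ [19]. By union bounds, there is $C_1=C_1(\eta)$ such that w.h.p.

$$\max_i\|\Phi[i]\|\le1+\tau,\qquad\|\Phi u\|\le C_1\|u\|\ \text{ for all block $k$-sparse }u. \tag{10}$$

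*Step 1: a net.* Let $D=(\Lambda+1)kd$. Consider the pairs $(T,u)$ with $T\in\mathcal T$, $u\in\tau D^{-1/2}\mathbb Z^N$, $\|u\|\le1$, $u_T\ne0$, and exactly $j\le\Lambda k$ active blocks outside $T$. Put $k'=0$ in the first case of the lemma and $k'=k$ in the second. Each block support carries at most $(C/\tau)^D=e^{o(M)}$ such vectors. So for each $j$ there are at most $e^{(j+k')L+o(M)}$ pairs.

For a given pair, order the active blocks outside $T$ by decreasing norm, breaking ties by index. Let $p_1,\dots,p_j$ be the corresponding vectors $\Phi[i]u[i]$, and let $S_0=\Phi u_T$. Define $\ell_1,\dots,\ell_j$ as in Lemma 1. Put also $\zeta=\|S_0\|^2/\|u_T\|^2$ and $\ell_0=I(\zeta)$.

The vectors $S_0,p_1,\dots,p_j$ are independent isotropic Gaussians, so $\ell_0,\dots,\ell_j$ are independent. Each satisfies
$$P(\ell_i>t)\le2e^{-(M-2)t/2}.$$
For $\ell_0$ this follows from the chi-square Chernoff bound. For the others it follows from the identity $P(\omega_1^2+\omega_2^2>a)=(1-a)^{(M-2)/2}$ for a uniform unit vector $\omega\in\mathbb R^M$. Taking exponential moments, we get for every $\alpha\in(0,1)$
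$$P(\ell_0+\dots+\ell_j>t)\le(2/\alpha)^{j+1}e^{-(1-\alpha)(M-2)t/2}.$$

Recall that $L=M/(2K)$ and $(j+k')/K\le(\Lambda+1)/\eta$. For small fixed $\alpha$, a union bound therefore shows that w.h.p. every pair satisfies

$$\ell_0+\dots+\ell_j\le(j+k')/K+\tau. \tag{11}$$

*Step 2: the inequality on the net.* Deleting the last blocks in our ordering produces another pair. Thus (11) holds for every initial segment, and Lemma 1 applies with $\Delta=t_0-\ell_0\geq 0$, where $t_0=k'/K+\tau$.

Since $I(\zeta)\le t_0$, we have $\zeta\ge\xi(t_0)$. Consequently
$$e^{-\Delta}\|S_0\|^2=e^{\zeta-1-t_0}\|u_T\|^2\ge e^{\xi(t_0)-1-t_0}\|u_T\|^2=\xi(t_0)\|u_T\|^2.$$
Taking for $b_1,\dots,b_j$ the ordered block norms multiplied by $1+\tau$, we obtain

$$\xi(t_0)^{q/2}\|u_T\|^q\le\|\Phi u\|^q+(1+\tau)^q(1+1/K)^{q/2}(c_q/K)^{1-q/2}F(u_{T^c}). \tag{12}$$

This also holds trivially when $u_T=0$.

*Step 3: approximation.* Let $h$ be as in the statement, so that $F(h_{T^c})\le k^{1-q/2}$. Sort its blocks outside $T$ by decreasing norm. Those of ranks $lk+1,\dots,(l+1)k$ have joint Euclidean norm at most $l^{-1/q}$.

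Keep $T$ and the $\Lambda k$ largest other blocks, and round the entries towards zero to get a lattice vector $u$. Then $F(u_{T^c})\le F(h_{T^c})$ and $\|u_T-h_T\|\le\tau$. By (10),
$$\|\Phi(h-u)\|\le C_1\Big(\sum_{l\ge\Lambda}l^{-1/q}+\tau\sqrt{\Lambda+1}\Big).$$
The series converges because $q<1$. Moreover $K\to\infty$, the quantity $K^{q/2-1}F(h_{T^c})$ is bounded, and $\xi(\cdot)$ is uniformly continuous. Hence (12) implies (9) when $\Lambda$ is large and $\tau$ is small. ∎

The third lemma shows that the constant in (9) is attained. Bounds of this form with non-sharp constants are known as quotient properties [20]. The construction adapts the successive encoder of Venkataramanan et al. [21], with the step length dictated by (4).

**Lemma 3.** *Fix $\eta,\delta>0$ and let $\eta k\le K\le k/\eta$. Let $B$ be a fixed set of at least $m/3$ blocks, and let $y$ be independent of the columns in $B$. Then w.h.p. there is $z$ supported in $B$ with*

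$$\Phi z=y,\qquad F(z)\le(1+\delta)(K/c_q)^{1-q/2}\|y\|^q. \tag{13}$$

*Proof.* Condition on $y$ and assume $\|y\|=1$. Take one column from each block of $B$. Form $M$ disjoint pools of $n=\lfloor m/(6M)\rfloor$ columns, and reserve $2M$ further columns. This is possible because $M/k=\Theta(L)$, which also gives $\log n=(1+o(1))L$.

Let $\beta=(1-r)/\sqrt K$ and $y_0=y$. At step $j$, choose the column $\phi_j$ in pool $j$ that maximizes $\langle\phi_j,y_{j-1}\rangle$, and set
$$y_j=y_{j-1}-\beta\|y_{j-1}\|\phi_j.$$
By rotation invariance, the ratios $X_j=\|y_j\|^2/\|y_{j-1}\|^2$ are independent copies of
$$X=1-2\beta G/\sqrt M+\beta^2(G^2+\chi^2_{M-1})/M,$$
where $G$ is the maximum of $n$ standard normal variables. Since $EG=(1+o(1))\sqrt{2L}$ and $EG^4=O(L^2)$,
$$EX=1-(1+o(1))\frac{1-r^2}K,\qquad E(X-1)^2=O(K^{-2}).$$

Extend $(X_j)$ to an infinite independent sequence. Put $Y_j=X_j^{q/2}$ and $Z=\sum_{j\ge0}Y_1\cdots Y_j$. The $M$ steps contribute at most $\beta^qZ$ to $F(z)$. By Jensen's inequality,
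$$\beta^qEZ\le\frac{\beta^q}{1-(EX)^{q/2}}=(1+o(1))\frac{K^{1-q/2}}{\kappa_q}.$$

We also have $\operatorname{Var}Y_1\le E(X-1)^2=O(K^{-2})$ and $1-EY_1^2\ge1-(EX)^q\ge c/K$. In particular $Z$ has finite variance. Since $Z=1+Y_1Z'$ with $Z'$ a copy of $Z$ independent of $Y_1$,
$$\operatorname{Var}Z=\frac{\operatorname{Var}Y_1}{1-EY_1^2}(EZ)^2=O(1/K)(EZ)^2.$$
So w.h.p. these steps cost at most $(1+\delta/2)(K/c_q)^{1-q/2}$.

Finally, $E\|y_M\|^2=(EX)^M\le e^{-cL}$, so w.h.p. $\|y_M\|\le e^{-cL/4}$. The reserved $M\times2M$ matrix has smallest singular value at least $1/3$ w.h.p. [19]. It therefore represents $y_M$ at cost at most $(2M)^{1-q/2}(3\|y_M\|)^q=o(K^{1-q/2})$. ∎

**Proof of Theorem 1.** Let $T$ be a set of $k$ blocks containing the support of $x$.

(i) Let $h\ne0$ satisfy $F(x+h)\le F(x)$. By (3) and (5),

$$F(h_{T^c})\le F(h_T),\qquad F(h_{T^c})\le(K_q(x)/c_q)^{1-q/2}\|h_T\|^q. \tag{14}$$

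Both inequalities are homogeneous, so we may assume $\|h\|=1$. As $K_q(x)/K\le c_q/(c_q+\eta)$, the first case of Lemma 2 gives

$$\|\Phi h\|^q\ge\Big[1-\Big(\frac{c_q}{c_q+\eta}\Big)^{1-q/2}\Big]\|h_T\|^q-\delta. \tag{15}$$

To treat small $\|h_T\|$, let $T'$ index the $k$ largest blocks of $h$. Then $F(h_{T'^c})\le F(h_{T^c})\le F(h_{T'})$, and
$$\|h_{T'^c}\|^2\le(\|h_{T'}\|/\sqrt k)^{2-q}F(h_{T'})\le\|h_{T'}\|^2.$$
Thus $\|h_{T'}\|^2\ge1/2$. The second case of Lemma 2, applied to $T'$, gives

$$\|\Phi h\|^q\ge(\xi(1/\eta)/2)^{q/2}-(c_q/\eta)^{1-q/2}\|h_T\|^q-\delta. \tag{16}$$

Use (16) when $\|h_T\|$ is below a small constant and (15) otherwise. For small enough $\delta$, this proves (2).

(ii) Failure persists when rows are deleted. We may therefore increase $M$ so that $\eta k/3\le K\le K_q(x)-\eta k/2$. Choose a deterministic $v\ne0$, supported in $T$, with
$$F(x)-F(x-v)\ge\big((K+\eta k/4)/c_q\big)^{1-q/2}\|v\|^q.$$
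W.h.p. $\|\Phi v\|=(1+o(1))\|v\|$. Apply Lemma 3 to $y=\Phi v$ and $B=T^c$ with small $\delta$. The vector $x-v+z$ has the same measurements as $x$, and
$$F(x-v+z)=F(x-v)+F(z)<F(x).$$
This completes the proof. ∎

We now ask one matrix to recover all block $k$-sparse signals.

**Theorem 2. (Uniform recovery).** *Fix $\eta>0$.*

*(i) If $M\ge2(s_q+\eta)kL$, then w.h.p. all block $k$-sparse signals are robustly recovered by (1).*

*(ii) If $M\le2(s_q-\eta)kL$, then w.h.p. some block $k$-sparse signal is not a minimizer of (1) with $\epsilon=0$.*

**Remark 2.** At $q=1$ the formulas give $c_1=1$ and $s_1=e$, which are the constants of [3]. As $q\to0$, they give $2c_q\sim q$ and $2s_q\sim q/w$, where $we^w=1$. Thus the sharp coefficient of the term $qk\log(m/k)$ studied in [9,10] tends to $1/w=1.763\ldots$ for Gaussian matrices.

For part (ii) we need a signal with unusually small measurements. We use a second moment argument, related to that of Gamarnik and Zadik [22], followed by concentration as in Frieze [23].

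**Lemma 4.** *Suppose $K/k\to s\in(0,\infty)$, and fix $\delta>0$. Take $k$ disjoint pools of $n=\lfloor m/(2k)\rfloor$ columns of $\Phi$. W.h.p. one can select a column from each pool so that the sum has squared norm at most $(\xi(1/s)+\delta)k$.*

*Proof.* Fix $\zeta\in(\xi(1/s),1)$ and write $I=I(\zeta)<1/s$. For a selection $\omega$, let $Z_\omega$ be the sum divided by $\sqrt k$, and let $A_\omega=\{\|Z_\omega\|^2\le\zeta\}$. By Cramér's theorem, $P(A_\omega)=e^{-MI/2+o(M)}$.

Suppose that $\omega$ and $\omega'$ agree in $tk$ pools. The Chernoff bound for $\|Z_\omega\|^2+\|Z_{\omega'}\|^2$ gives, for $\beta\ge0$,
$$P(A_\omega\cap A_{\omega'})\le\exp\Big(-\frac M2\big[f(\beta(1+t))+f(\beta(1-t))\big]\Big),$$
where $f(u)=\log(1+u)-\zeta u$. The maximum of $f$ is $I$, attained at $u_0=1/\zeta-1$. For $0\le\tau\le1$,
$$I-f((1-\tau)u_0)=\int_0^\tau\frac{\zeta u_0^2\,v}{1+(1-v)u_0}\,dv\le\tau^2I.$$
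The inequality holds because the integrand divided by $v$ is increasing, and the integral equals $I$ at $\tau=1$.

Choose $\beta=u_0/(1+t)$. Then $\tau=2t/(1+t)$ and $\tau^2\le t$, so $P(A_\omega\cap A_{\omega'})\le e^{-(2-t)MI/2}$. For $W=\sum_\omega1_{A_\omega}$, it follows that
$$\frac{EW^2}{(EW)^2}\le e^{o(M)}\sum_{j=0}^k\binom kjn^{-j}e^{jMI/(2k)}\le2^ke^{o(M)}=e^{o(M)}.$$
Here we used $MI/(2k)=(sI+o(1))L\le\log n$.

Hence $P(\min_\omega\|Z_\omega\|\le\sqrt\zeta)\ge e^{-o(M)}$. This minimum is an $M^{-1/2}$-Lipschitz function of the entries of $\sqrt M\Phi$. By Gaussian concentration it is at most $\sqrt\zeta+o(1)$ w.h.p. It remains to take $\zeta$ close to $\xi(1/s)$. ∎

**Proof of Theorem 2.** (i) Suppose that $F(x+h)\le F(x)$ for some block $k$-sparse $x$ and $h\neq0$. Normalize $h$, and let $T'$ index its $k$ largest blocks. As before, $F(h_{T'^c})\le F(h_{T'})$ and $\|h_{T'}\|^2\ge1/2$. Lemma 2 gives
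$$\|\Phi h\|^q\ge\big[\xi(k/K)^{q/2}-(c_qk/K)^{1-q/2}\big]\|h_{T'}\|^q-\delta.$$
The bracket increases strictly with $K/k$, and by (6) it vanishes at $K/k=s_q$. This proves (2) simultaneously for all $x$.

(ii) By increasing $M$, we may assume $K/k\to s\in(0,s_q)$. Apply Lemma 4 to columns taken from distinct blocks, and let $x$ be the indicator vector of the selected columns. Then $F(x)=k$, and $\Phi x$ is independent of at least $m/2$ unused blocks. Lemma 3 gives $z$ with $\Phi z=\Phi x$ and
$$F(z)/k\le(1+\delta+o(1))(s/c_q)^{1-q/2}(\xi(1/s)+\delta)^{q/2}.$$
Since $s\,\xi(1/s)^r<c_q$, the right side is less than one for small $\delta$. ∎

## 5 Sharp recovery conditions for long blocks

For long blocks, the choice of a support costs little compared with its dimension, and the width method used in [6] is exact again.

**Definition 3.** For $0<q\le1$, let

$$\mu_q(x)=m-\inf\Big\{\frac1{\sigma^2}\sum_{i=1}^m\Big(\sqrt{a_i^2+\sigma^2}-b_i\Big)^2:\ \sigma>0,\ b_i\ge0,\ \sum_ib_i^q\le\sum_ia_i^q\Big\}. \tag{17}$$

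If $x$ has exactly $k$ active blocks, the choice $b=a$, $\sigma\to0$ shows that $\mu_q(x)\ge k$.

**Theorem 3. (Long blocks).** *Let the blocks be long, and fix $0<q\le1$ and $\eta\in(0,1)$. Let $x$ be deterministic with exactly $k\ge1$ active blocks.*

*(i) If $M\ge(1+\eta)d\mu_q(x)$, then w.h.p. $x$ is robustly recovered by (1).*

*(ii) If $M\le(1-\eta)d\mu_q(x)$, then w.h.p. $x$ is not the unique minimizer of (1) with $\epsilon=0$.*

We use two published results. Here $g$ is a standard Gaussian vector in $\mathbb R^N$.

**Lemma 5.** *(a) ([17]). Let $\Omega$ be a set of unit vectors, and let $w(\Omega)=E\sup_{h\in\Omega}\langle g,h\rangle$. With probability at least $1-e^{-t^2/2}$,*
$$\sqrt M\inf_{h\in\Omega}\|\Phi h\|\ge\sqrt{M-1}-w(\Omega)-t.$$

*(b) ([8]). For a closed convex cone $\mathcal C$, let $\delta(\mathcal C)=E\big(\sup_{h\in\mathcal C,\|h\|\le1}\langle g,h\rangle\big)^2$. If $\delta(\mathcal C)\to\infty$ and $\limsup M/\delta(\mathcal C)<1$, then w.h.p. $\ker\Phi\cap\mathcal C\ne\{0\}$.*

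**Proof of Theorem 3.** Write $\mu=\mu_q(x)$ and $\rho_i=\sqrt{a_i^2+\sigma^2}$.

(i) Let $F(x+h)\le F(x)$ with $h\neq0$. Let $t_i$ be the signed component of $h[i]$ along $x[i]$, with $t_i=0$ if $x[i]=0$. Let $w_i$ be the norm of the remaining component. The triangle inequality in the plane gives
$$t_i^2+(w_i-\sigma)^2\ge(\rho_i-\|x[i]+h[i]\|)^2.$$
Summing and using (17), we get $2\sigma\sum_iw_i\le\|h\|^2+\mu\sigma^2$ for every $\sigma>0$. Hence $\sum_iw_i\le\sqrt\mu\|h\|$.

Put $R=\sqrt d+\sqrt{2L}$. By the Cauchy–Schwarz inequality,
$$\frac{\langle g,h\rangle}{\|h\|}\le\Big(\sum_{a_i>0}\langle g[i],x[i]/a_i\rangle^2\Big)^{1/2}+R\sqrt\mu+\Big(\sum_i(\|g[i]\|-R)_+^2\Big)^{1/2}.$$
Gaussian concentration gives $E(\|g[i]\|-R)_+^2\le2e^{-L}=2k/m$. The set of normalized $h$ therefore has width at most
$$\sqrt k+R\sqrt\mu+\sqrt{2k}=(1+o(1))\sqrt{d\mu}.$$
Lemma 5(a) yields (2).

(ii) Choose $\sigma$ and $b$ in (17) with $m-\sigma^{-2}\|\rho-b\|^2\ge\mu':=(1-\eta/2)\mu$. On the convex set $P=\{z:\|z[i]\|\le b_i\text{ for all }i\}$ we have $F\le F(x)$.

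Let $u_i$ be the normalized component of $g[i]$ orthogonal to $x[i]$. Put
$$z[i]=(b_i/\rho_i)(x[i]+\sigma u_i),\qquad h=z-x,\qquad w_i=\sigma b_i/\rho_i.$$
Then $z\in P$, the norm $\|h\|$ does not depend on $g$, and
$$\|h\|^2-2\sigma\sum_iw_i+m\sigma^2=\|\rho-b\|^2.$$
It follows that $h\ne0$ and $\sum_iw_i\ge\sqrt{\mu'}\|h\|$. Since $E\langle g,h\rangle\ge\sqrt{d-2}\sum_iw_i$, the closure of the cone generated by $P-x$ has $\delta\ge(d-2)\mu'$.

By monotone convergence, some cone generated by finitely many points of $P-x$ has $\delta\ge(d-3)\mu'$. By Lemma 5(b), w.h.p. this cone contains a non-zero vector of $\ker\Phi$. As $P$ is convex, a positive multiple of that vector lies in $P-x$. This gives a feasible point other than $x$ with $F\le F(x)$. ∎

## 6 Dependence on $q$

We can now compare exponents for the same signal.

**Theorem 4. (Monotonicity).** *Let $0<q<p\le1$.*

*(i) There is $\theta(q,p)<1$ such that $K_q(x)\le\theta(q,p)K_p(x)$ for every $x\ne0$, in every dimension.*

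*(ii) $\mu_q(x)\le\mu_p(x)$ for every $x\ne0$.*

**Remark 3.** No assumption is made on the sizes of the active blocks. In both regimes, lowering the exponent never raises the threshold at the accuracy of Theorems 1 and 3. For short blocks it reduces $K_q(x)$ by a fixed factor. This is not visible from (5) alone, since $K_q(x)/c_q$ equals the number of active blocks at $q=1$ and tends to that same maximal value as $q\to0$.

Part (i) follows from a representation of $K_q$ by the scalar $l_q$ thresholding rule, for which see [13,24]. Put $\lambda=2\kappa_q/q$ and
$$H(a)=\min_{b\ge0}\{\lambda b^q+(a-b)^2\}.$$
Let $v_q(a)=a-b$, where $b$ is the smallest minimizer.

**Lemma 6.** *For $0<q\le1$, let $Y_q$ satisfy $P(Y_q>u)=u^{-q}$ for $u\ge1$. Then*

$$K_q(x)=\sup_{s>0}\ \sum_iE\,v_q(a_iY_q/s)^2. \tag{18}$$

*Moreover, $v_q(a)=a$ for $a\le1$, $v_q(a)$ is strictly increasing in $q$ for $a>1$, and $v_q(a)\sim\kappa_qa^{q-1}$ as $a\to\infty$.*

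*Proof.* For $q=1$ we have $v_1(a)=\min(a,1)$. Let $q<1$. By (4), zero is the only minimizer for $a<1$, while both $0$ and $1-r$ are minimizers for $a=1$.

For $a>1$, the objective differs from that at $a=1$ by a strictly decreasing function of $b$. Every minimizer is therefore at least $1-r$, and it satisfies $v=a-b=\kappa_qb^{q-1}$. Equivalently, $0<v<r$ and

$$a=v+(1-r)(r/v)^{(1+r)/(1-r)}. \tag{19}$$

The right side is strictly decreasing in $v\in(0,r]$, so the minimizer is unique. The logarithmic derivative of the last term with respect to $r$ is
$$\frac1{r(1-r)}+\frac{2\log(r/v)}{(1-r)^2}>0.$$
Together with $v<r<1$, this proves the monotonicity in $q$. The asymptotic formula follows from $v=\kappa_q(a-v)^{q-1}$.

We turn to (18), for $0<q\le 1$. For $K,t>0$, the weighted arithmetic–geometric mean inequality gives
$$(K/c_q)^{1-q/2}t^q=\min_{s>0}\frac{s^q}{\kappa_q}\Big[\Big(1-\frac q2\Big)K+\frac q2\frac{t^2}{s^2}\Big].$$
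By (5), $K<K_q(x)$ exactly when $F(x)-F(x-v)$ exceeds this quantity, with $t=\|v\|$, for some $v\neq0$. Optimizing each block separately, we obtain
$$K_q(x)=\sup_{s>0}\sum_i\varphi(a_i/s),\qquad\varphi(a)=r(\lambda a^q-H(a)).$$

The function $H$ is locally Lipschitz, and $H'(a)=2v_q(a)$ for $a\ne1$. At the minimizer, $\lambda b^q=2bv_q(a)/q$. Hence
$$\varphi(a)-\frac aq\varphi'(a)=r\Big(\frac aqH'(a)-H(a)\Big)=v_q(a)^2.$$
Also $\varphi$ is bounded, since $0\le\lambda a^q-H(a)\le\max_{v\ge0}(\lambda v^q-v^2)$. Integrating the differential equation from $a$ to infinity gives
$$\varphi(a)=qa^q\int_a^\infty v_q(u)^2u^{-q-1}\,du=E\,v_q(aY_q)^2.$$
This proves (18). ∎

**Proof of Theorem 4.** (i) Consider the ratio
$$\frac{\int_a^\infty v_q(u)^2u^{-q-1}\,du}{\int_a^\infty v_p(u)^2u^{-q-1}\,du}.$$
It is continuous on $[0,\infty)$. By Lemma 6, it is less than one everywhere and tends to zero as $a\to\infty$. Its supremum $\theta$ is thus less than one, and
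$$E\,v_q(aY_q)^2\le\theta\,E\,v_p(aY_q)^2\qquad(a\ge0).$$

Let $Y'$ be independent of $Y_p$, equal to $1$ with probability $q/p$, and otherwise distributed as $Y_q$. For $t\ge0$,
$$E(Y_pY')^{-t}=\frac p{p+t}\Big[\frac qp+\Big(1-\frac qp\Big)\frac q{q+t}\Big]=\frac q{q+t}=EY_q^{-t}.$$
So $Y_pY'$ has the law of $Y_q$; this is the self-decomposability of the exponential distribution. Conditioning on $Y'$ and using (18) for $p$, we get for every $s>0$
$$\sum_iE\,v_q(a_iY_q/s)^2\le\theta\sum_iE\,v_p(a_iY_pY'/s)^2\le\theta K_p(x).$$
Taking the supremum over $s$ proves (i).

(ii) Let $T$ be the set of active blocks and $k=|T|$. Fix $\sigma>0$ and put $\rho_i=\sqrt{a_i^2+\sigma^2}$. Let $b$ be a nearest point to $\rho$ in $\{b\ge0:\sum b_i^q\le\sum a_i^q\}$. We must show that $m-\sigma^{-2}\|\rho-b\|^2\le\mu_p(x)$.

If $b$ vanishes outside $T$, the left side is at most $k\le\mu_p(x)$. Otherwise, let $b_0>0$ be the largest entry of $b$ outside $T$. Then $b_i\ge b_0$ for $i\in T$, since otherwise exchanging two entries would bring $b$ closer to $\rho$.

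On the support of $b$, the Lagrange condition reads $\rho_i-b_i=\nu b_i^{q-1}$ with $\nu\ge0$. In fact $\nu>0$, because $b_T=\rho_T$ violates the constraint. Squaring gives, on this support,
$$a_i^2-b_i^2=\Psi(b_i),\qquad\Psi(u)=2\nu u^q+\nu^2u^{2q-2}-\sigma^2.$$
The function $\Psi$ is convex in $\log u$ and tends to infinity with $u$. Also $\Psi(b_0)=-b_0^2<0$. So on $[b_0,\infty)$ it changes sign exactly once, at a point $t$.

It follows that $b_i$ lies between $a_i$ and $t$ for every $i\in T$. The same holds outside $T$, where $0=a_i\le b_i\le b_0<t$. Therefore
$$b_i^p-a_i^p=\int_{a_i}^{b_i}\frac pq\,u^{p-q}\,d(u^q)\le\frac pq\,t^{p-q}(b_i^q-a_i^q).$$
Summing gives $\sum b_i^p\le\sum a_i^p$. Thus $(\sigma,b)$ is admissible in the definition of $\mu_p(x)$, as required. ∎

Some restriction on the regime is necessary. Wang, Xu and Tang [11] showed that $l_1$ can outperform $l_q$ when all signals with a given support and sign pattern must be recovered. A similar argument works for one fixed signal.

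**Proposition 1.** *Let $0<q<1$ and $d=1$. There are $\rho,\alpha\in(0,1)$ with the following property. Let $m\to\infty$ and $M=\lfloor\alpha m\rfloor$, and let $x$ consist of $\lfloor\rho m\rfloor$ ones followed by zeros. Then w.h.p. $l_1$ minimization recovers $x$ and $l_q$ minimization does not.*

*Proof.* Let $G$ be standard normal. Since $E|1+tG|^q=1-q(1-q)t^2/2+o(t^2)$, we can fix $t>0$ and then $\rho<1$ so that
$$\rho E|1+tG|^q+(1-\rho)E|tG|^q<\rho.$$
For $M<m$, a uniform unit vector in $\ker\Phi$, multiplied by an independent $\chi_m$ variable, is a standard Gaussian vector $h$. By the law of large numbers, w.h.p. $F(x+th)<F(x)$. So $l_q$ minimization fails for every $\alpha<1$.

By [8], $l_1$ minimization succeeds w.h.p. when
$$\alpha>\inf_{\tau\ge0}\big[\rho(1+\tau^2)+(1-\rho)E(|G|-\tau)_+^2\big].$$
The bracket equals one at $\tau=0$ and has negative derivative there. Hence some $\alpha<1$ qualifies. ∎

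## 7 Numerical values

Table 1 evaluates the constants in Theorems 1 and 2. The entries are computed from the formulas and describe limits; they are not simulation results.

**Table 1** Thresholds for $M/(k\log(m/k))$ with short blocks. The column $q=1$ shows the constants of [3].

| $q$ | 0.1 | 0.5 | 2/3 | 0.7 | 0.9 | 1 |
|---|---|---|---|---|---|---|
| Hardest fixed signal, $2c_q$ | 0.09 | 0.35 | 0.50 | 0.54 | 1.02 | 2.00 |
| All signals, $2s_q$ | 0.17 | 0.97 | 1.51 | 1.66 | 3.16 | 5.44 |

For $q=1/2$ we have $c_q=2^{2/3}/9$, so the hardest signal needs about 18% of the measurements needed at $q=1$. For $q=2/3$ the fraction is exactly one quarter. At $q=0.7$, the constant for recovering all signals is already below the constant at $q=1$ for recovering one.

## 8 Conclusion

We have determined the Gaussian recovery threshold of mixed $l_2/l_q$ minimization for a given signal with short or long blocks, and the uniform threshold for short blocks. In both regimes, the leading-order threshold of every signal is monotone in $q$. This answers the two problems of [15] in those regimes.

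Three limitations remain. We have not treated block lengths comparable to $\log(em/k)$, a range that contains the counterexample of Proposition 1. When $K_q(x)=o(k)$, Theorem 1 shows only that the threshold is $o(k\log(m/k))$. Finally, the results concern global minimizers, and do not assert that the reweighted least-squares algorithm of [15], or any other efficient algorithm, attains these thresholds.

## Abbreviations

CS: Compressed sensing; RIP: Restricted isometry property; w.h.p.: With high probability.
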